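# A Short Proof of the Quadratic Convergence of a Quasi-Newton Method for the Inverse Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Method II of Friedland, Nocedal and Overton for the symmetric inverse eigenvalue problem converges locally and quadratically when the prescribed eigenvalues are distinct and the Jacobian at the solution is nonsingular. The proof of Chan, Xu and Zhou compares the approximate eigenvectors with the exact eigenvectors of each new matrix. We give a proof that follows only their residuals with respect to the solution matrix. Each half of an iteration is then controlled by a single identity.

## 1 Introduction

Fix real symmetric $n\times n$ matrices $A_1,\dots,A_n$ and consider the family

$$A(c)=\sum_{j=1}^n c_jA_j,\qquad c\in\mathbb R^n, \tag{1}$$

with eigenvalues $\lambda_1(c)\le\dots\le\lambda_n(c)$. In the inverse eigenvalue problem, numbers $\lambda_i^*$ are prescribed, and one seeks a zero $c^*$ of $f(c)=(\lambda_i(c)-\lambda_i^*)_{i=1}^n$. Throughout the paper the prescribed numbers satisfy

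$$\lambda_1^*<\lambda_2^*<\dots<\lambda_n^*. \tag{2}$$

Let $p_1,\dots,p_n$ be orthonormal eigenvectors of $A(c^*)$ belonging to these eigenvalues. Under (2), $f$ is differentiable at $c^*$, and its Jacobian has the classical form (see [4])

$$[J(c^*)]_{i,j}=p_i^TA_jp_i,\qquad 1\le i,j\le n. \tag{3}$$

We assume that this matrix is nonsingular.

Friedland, Nocedal and Overton [4] studied a variant of Newton's method, their Method II, which updates the eigenvectors by one inverse power step instead of recomputing them. They stated that it converges quadratically near $c^*$. Chan, Xu and Zhou [2, 3] objected to the argument in [4] and supplied another. Our purpose is to prove the same theorem, under the same hypotheses, by a much shorter route.

We recall the method in §2. In §3 we state the theorem and compare our approach with the earlier one. The proof consists of three short lemmas in §4 and an induction in §5. Explicit constants and an extension are noted in §6.

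## 2 The Algorithm

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix.

**Method II**

Given $c^1$, let $q_i^1$ be a unit eigenvector of $A(c^1)$ for $\lambda_i(c^1)$, $1\le i\le n$. For $k=1,2,\dots$, repeat the following two steps.

(i) *Newton step.* With

$$[J_k]_{i,j}=(q_i^k)^TA_jq_i^k,\qquad 1\le i,j\le n, \tag{4}$$

obtain $c^{k+1}$ from

$$J_kc^{k+1}=(\lambda_1^*,\dots,\lambda_n^*)^T. \tag{5}$$

(ii) *Inverse power step.* For each $i$, solve

$$(A(c^{k+1})-\lambda_i^*I)\,v_i^k=q_i^k \tag{6}$$

and put $q_i^{k+1}=\pm v_i^k/\|v_i^k\|$.

The signs may be chosen by any rule, including that of [3]. We omit the stopping test, since it only truncates the sequence.

If (6) has no solution, then its matrix is singular, and we let $q_i^{k+1}$ be a unit null vector of that matrix. This convention lets the iteration continue where it would otherwise be undefined. In every case $q_i^{k+1}$ is a unit vector, and

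$$(A(c^{k+1})-\lambda_i^*I)\,q_i^{k+1}=t_i^k\,q_i^k \tag{7}$$

for some real $t_i^k$, namely $\pm1/\|v_i^k\|$ or $0$. Nothing else about step (ii) will be used.

## 3 The Convergence Rate

The result to be proved is Theorem 2 of [3].

**Theorem 1** *Let $c^*$ be a solution of the inverse eigenvalue problem. Assume that (2) holds and that $J(c^*)$ is nonsingular. There are $\epsilon,\rho>0$ such that, whenever $\|c^1-c^*\|<\epsilon$, every $J_k$ in Method II is nonsingular, $c^k\to c^*$, and*

$$\|c^{k+1}-c^*\|\le\rho\,\|c^k-c^*\|^2,\qquad k=1,2,\dots. \tag{8}$$

As Chan, Xu and Zhou explain, the argument in [4] treats $[q_1^k,\dots,q_n^k]$ as an orthogonal matrix, which it need not be. Their own proof in [3] establishes (8) by induction, together with the bound $\|q_i^k-p_i\|\le\gamma\|c^k-c^*\|$. Most of the work goes into this bound. They show that the eigenvalues of $A(c^{k+1})$ stay separated and prove a perturbation bound for its eigenvectors. They then expand both $q_i^k$ and $q_i^{k+1}$ in these eigenvectors, estimate the two sets of coefficients, and determine the signs of the leading ones. The induction is started from the convergence theorem for Newton's method.

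None of these steps is needed if $q_i^k$ is measured by its residual at the solution. Put

$$B_i=A(c^*)-\lambda_i^*I,\qquad e_k=\|c^k-c^*\|,\qquad r_k=\max_{1\le i\le n}\|B_iq_i^k\|.$$

We shall see that, for small $r_k$, the two steps of the method give

$$e_{k+1}=O(r_k^2)\qquad\text{and}\qquad r_{k+1}=O(e_{k+1}).$$

The first estimate comes from subtracting $J_kc^*$ from (5). The second, which replaces the analysis just described, comes from multiplying (7) by $p_i^T$.

The plan of a joint induction on the parameters and the vectors is taken from [3]. The first estimate expresses the second-order accuracy of the Rayleigh quotient (see [7]), which also underlies the arguments in [3] and [4]. Judging inverse iteration by its residual is an idea of Wilkinson [8]; see also Ipsen [6]. Our contribution is to take the residual with respect to the fixed matrix $A(c^*)$, so that the spectrum of $A(c^k)$ plays no role for $k\ge2$. We know of no earlier proof of Theorem 1 along these lines. The detailed comparison above refers to the manuscript [3], as we did not have the full texts of the shorter journal version [2] or of its sequel [1].

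## 4 Preliminary Lemmas

The hypotheses of Theorem 1 are in force from now on. Set

$$g=\min_{i\ne j}|\lambda_i^*-\lambda_j^*|,\qquad \mu=\Big(\sum_{j=1}^n\|A_j\|^2\Big)^{1/2},\qquad \beta=2\|J(c^*)^{-1}\|,$$

with $g=1$ if $n=1$. All three numbers are positive. The triangle and Cauchy–Schwarz inequalities give

$$\|A(c)-A(c^*)\|\le\mu\|c-c^*\|. \tag{9}$$

We first record what a small residual implies.

**Lemma 1** *For every unit vector $x$ and every $i$,*

$$|x^TB_ix|\le\frac{\|B_ix\|^2}{g}\qquad\text{and}\qquad 1-(p_i^Tx)^2\le\frac{\|B_ix\|^2}{g^2}.$$

**Proof:** Write $x=\sum_j\xi_jp_j$ and $d_j=\lambda_j^*-\lambda_i^*$. Then

$$x^TB_ix=\sum_{j\ne i}d_j\xi_j^2,\qquad 1-(p_i^Tx)^2=\sum_{j\ne i}\xi_j^2,\qquad \|B_ix\|^2=\sum_{j\ne i}d_j^2\xi_j^2.$$

Both inequalities follow term by term from $|d_j|\ge g$. $\square$

**Corollary 1** *There is a $\delta>0$, independent of $c^1$ and $k$, such that $r_k\le\delta$ implies that $J_k$ is nonsingular, $\|J_k^{-1}\|\le\beta$, and $|p_i^Tq_i^k|\ge1/2$ for all $i$.*

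**Proof:** The matrix $[x_i^TA_jx_i]_{i,j}$ depends continuously on $x_1,\dots,x_n$, is unaffected by their signs, and equals $J(c^*)$ at $p_1,\dots,p_n$. Hence the conclusions hold once each $q_i^k$ is within a certain fixed distance of $p_i$ or $-p_i$. By the second inequality of Lemma 1, this happens when $r_k$ is small enough. $\square$

The next two lemmas treat steps (i) and (ii).

**Lemma 2** *If $r_k\le\delta$, then $e_{k+1}\le\beta\sqrt n\,r_k^2/g$.*

**Proof:** By (1) and (4), $[J_kc^*]_i=(q_i^k)^TA(c^*)q_i^k$. Subtracting this from (5) gives

$$[J_k(c^{k+1}-c^*)]_i=-(q_i^k)^TB_iq_i^k.$$

By Lemma 1, each of these $n$ entries has modulus at most $r_k^2/g$. Now use $\|J_k^{-1}\|\le\beta$. $\square$

**Lemma 3** *If $r_k\le\delta$, then $r_{k+1}\le3\mu\,e_{k+1}$.*

**Proof:** With $E=A(c^{k+1})-A(c^*)$, equation (7) reads

$$B_iq_i^{k+1}=t_i^kq_i^k-Eq_i^{k+1}. \tag{10}$$

Multiply by $p_i^T$. Since $p_i^TB_i=0$, we get

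$$t_i^k\,p_i^Tq_i^k=p_i^TEq_i^{k+1}.$$

As $|p_i^Tq_i^k|\ge1/2$, it follows that $|t_i^k|\le2\|E\|$. Thus (10) and (9) give $\|B_iq_i^{k+1}\|\le3\|E\|\le3\mu\,e_{k+1}$. $\square$

## 5 The Induction

To start the induction we use Weyl's inequality [5, §4.3]: the $i$th smallest eigenvalues of two real symmetric $n\times n$ matrices $M$ and $N$ differ by at most $\|M-N\|$.

**Proof of Theorem 1:** Take

$$\rho=\frac{9\sqrt n\,\mu^2\beta}{g},\qquad \epsilon=\min\Big\{\frac1\rho,\ \frac{\delta}{3\mu}\Big\},$$

and suppose that $e_1<\epsilon$. We show that, for every $k$,

$$e_k<\epsilon\qquad\text{and}\qquad r_k\le3\mu\,e_k. \tag{11}$$

Since $q_i^1$ is an eigenvector of $A(c^1)$,

$$B_iq_i^1=(\lambda_i(c^1)-\lambda_i^*)\,q_i^1-(A(c^1)-A(c^*))\,q_i^1.$$

Weyl's inequality and (9) give $r_1\le2\mu\,e_1$, so (11) holds for $k=1$.

If (11) holds for $k$, then $r_k\le\delta$. Hence $J_k$ is nonsingular by Corollary 1, and Lemma 2 gives

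$$e_{k+1}\le\frac{\beta\sqrt n}{g}\,(3\mu\,e_k)^2=\rho\,e_k^2\le e_k<\epsilon.$$

Together with Lemma 3, this proves (11) for $k+1$. The last display also proves (8). Finally, (8) gives $\rho e_k\le(\rho e_1)^{2^{k-1}}$, which tends to zero because $\rho e_1<1$. $\square$

## 6 Concluding Remarks

The proof is now complete. We add two by-products, both under the hypotheses of Theorem 1.

First, the constants can be made explicit. For a unit vector $x$,

$$x^TA_jx-p_i^TA_jp_i=(x-p_i)^TA_j(x+p_i),\qquad \|x-p_i\|\,\|x+p_i\|=2\sqrt{1-(p_i^Tx)^2}.$$

Lemma 1 therefore bounds the Frobenius norm of $J_k-J(c^*)$ by $2\sqrt n\,\mu\,r_k/g$. The smallest singular value of $J(c^*)$ is $2/\beta$, and it is at most $\|J(c^*)\|_F\le\sqrt n\,\mu$. Take $\delta=g/(2\sqrt n\,\mu\beta)$, so that $\delta\le g/4$. Then $r_k\le\delta$ implies that the smallest singular value of $J_k$ is at least $1/\beta$ and that $(p_i^Tq_i^k)^2\ge15/16$. So this $\delta$ serves in Corollary 1. As $\delta/(3\mu)>1/\rho$, Theorem 1 holds with

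$$\rho=\frac{18\sqrt n\,\mu^2\,\|J(c^*)^{-1}\|}{g},\qquad \epsilon=\frac1\rho.$$

Second, the same constants remain valid if the systems (6) are solved only roughly, an idea due to Chan, Chung and Xu [1]. Keep (5) exact, and replace the right-hand side of (6) by any $y$ with $\|y-q_i^k\|\le1/4$. With the above $\delta$ we have $|p_i^Tq_i^k|\ge7/8$, so $|p_i^Ty|\ge5/8\ge\|y\|/2$. The proof of Lemma 3 then applies with $y/\|y\|$ in place of $q_i^k$, and the rest of the argument is unchanged.

## References

[1] R. H. Chan, H. L. Chung and S. F. Xu, *The Inexact Newton-Like Method for Inverse Eigenvalue Problem*, BIT, 43 (2003), 7–20.

[2] R. H. Chan, S. F. Xu and H. M. Zhou, *On the Convergence Rate of a Quasi-Newton Method for Inverse Eigenvalue Problems*, SIAM J. Numer. Anal., 36 (1999), 436–441.

[3] R. H. Chan, S. F. Xu and H. M. Zhou, *The Convergence Rate of a Quasi-Newton Method for the Inverse Eigenvalue Problem*, manuscript dated August 26, 2001.

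[4] S. Friedland, J. Nocedal and M. L. Overton, *The Formulation and Analysis of Numerical Methods for Inverse Eigenvalue Problems*, SIAM J. Numer. Anal., 24 (1987), 634–667.

[5] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd Ed., Cambridge University Press, Cambridge, 2013.

[6] I. C. F. Ipsen, *Computing an Eigenvector with Inverse Iteration*, SIAM Rev., 39 (1997), 254–291.

[7] B. N. Parlett, *The Symmetric Eigenvalue Problem*, Prentice-Hall, Englewood Cliffs, N.J., 1980.

[8] J. H. Wilkinson, *The Algebraic Eigenvalue Problem*, Clarendon Press, Oxford, 1965.
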